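# Global Convergence of Adjoint-Optimized Neural PDEs in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network that models a missing term in a partial differential equation (PDE) is commonly trained by gradient descent, with gradients supplied by an adjoint equation. Existing global convergence proofs for this method concern the kernel regime, where the hidden weights do not move in the infinite-width limit. We prove global convergence in the mean-field regime, where they do. The network has one hidden layer, normalized inputs and the error-function sigmoid. It starts from Gaussian weights and follows the gradient flow without noise or regularization. For linear parabolic equations, and for linear inverse problems with a compact forward operator, the least squares loss tends to its infimum whenever the hidden weights have standard deviation at least 4. For a class of semilinear equations, whose loss can be non-convex in the network function, the loss tends to zero once the standard deviation exceeds a problem-dependent threshold. We do not assume that the training dynamics converge or stay bounded. The proof rests on a conservation law: the flow of the neurons preserves an explicit volume. This forces the adjoint to vary slowly, which gives saturated neurons from the Gaussian tail enough time to become active and lower the loss.

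## 1 Introduction

Unresolved physics in a PDE model can be represented by a neural network (NN) and calibrated by matching the PDE solution to data [18, 19]. One adjoint solve provides the gradient with respect to all NN parameters. The basic theoretical question is whether this training method finds a global minimizer.

Sirignano, MacArt and Spiliopoulos [19] studied the question for linear elliptic equations. Riedl, Sirignano and Spiliopoulos [16] treated semilinear parabolic equations and obtained weak convergence of the trained solution to the data. Both papers normalize a network of width $N$ by $N^{-\beta}$ with $\beta\in(1/2,1)$. The infinite-width dynamics are then driven by a fixed neural tangent kernel [9], so no features are learned. Recent work on residual-based solvers for nonlinear PDEs is set in the same regime [21]. The case $\beta=1$ is left open at the end of [19, Section 2].

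The case $\beta=1$ is the mean-field regime [5, 12, 17, 20]. Here every neuron moves, the kernel evolves, and the infinite-width dynamics have non-optimal stationary points. Even for convex losses, the general results on noiseless training of sigmoidal networks are conditional. Chizat and Bach [5] showed, under regularity hypotheses, that *if* the law of the neurons converges in the Wasserstein distance, then its limit is optimal. Petit, Poon and Peyré [13] recently corrected and extended the argument for bounded activations, and the existence of the limit remains an assumption. For ReLU networks, Wojtowytsch [23] assumes instead that the velocity potential converges. Unconditional results are known with added noise [8, 12], with finitely many linearly independent inputs [3], with a kernel-scaled component in the network [1], or from an initialization close to the target [6].

We prove an unconditional result for the PDE

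$$
\partial_tu+\mathcal Lu-q(u)=g\ \text{ in }D_T=(0,T)\times D,\qquad u|_{\partial D}=0,\qquad u(0)=u_{\rm in}.\tag{1.1}
$$

Here $D\subset\mathbb R^d$, the operator $\mathcal L$ is elliptic, and $q(u)$ abbreviates $q(t,x,u)$. Given data $h$, the loss is

$$
J(g)=\int_{D_T}\ell(u-h)\,dx\,dt,\tag{1.2}
$$

with least squares corresponding to $\ell(y)=y^2/2$. The gradient of $J$ is the solution of the adjoint PDE

$$
-\partial_t\widehat u+\mathcal L^\dagger\widehat u-q_u(u)\widehat u=\ell'(u-h),\qquad \widehat u|_{\partial D}=0,\qquad\widehat u(T)=0.\tag{1.3}
$$

Let $n=d+1$ and let $\mathbb S$ be the unit sphere in $\mathbb R^{n+1}$. The input $z=(t,x)$ is normalized to $\xi(z)=(z,1)/|(z,1)|\in\mathbb S$. The source term is the NN

$$
g^N=\frac1N\sum_{i=1}^Nc^i\,\sigma(v^i\cdot\xi+b^i),\qquad \sigma(y)=\frac1{\sqrt{2\pi}}\int_{-\infty}^ye^{-x^2/2}\,dx.\tag{1.4}
$$

We write $w=(v,b)$ and $\theta=(c,w)\in\mathbb R^{n+3}$. The neurons are initialized independently with law

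$$
\mu_0=\mathcal N(0,1)\otimes\mathcal N(0,s^2I_{n+2}),
$$

where $s$ does not depend on $N$. All parameters are trained by

$$
\dot\theta^i_\tau=-N\,\nabla_{\theta^i}J(g^N_\tau).\tag{1.5}
$$

The dot denotes differentiation in the training time $\tau$. The factor $N$ is the learning rate scaling of [16] at $\beta=1$. A positive learning rate schedule with divergent integral only reparametrizes $\tau$, so we omit it.

As $N\to\infty$, the system is described by a single random neuron with $\theta_0\sim\mu_0$:

$$
\dot\theta_\tau=-\nabla_\theta\int_{D_T}\widehat u_\tau\,c\,\sigma(v\cdot\xi+b)\,dx\,dt\,\Big|_{\theta=\theta_\tau},\qquad g_\tau=\mathbb E\big[c_\tau\sigma(v_\tau\cdot\xi+b_\tau)\big].\tag{1.6}
$$

Here $u_\tau$ and $\widehat u_\tau$ solve (1.1) and (1.3) with source $g_\tau$.

**Theorem 1.1 (Global convergence in the mean-field regime).** *Let Assumption 2.1 hold. There is $s_0<\infty$ such that, for every $s\ge s_0$, the solution of (1.6) satisfies*

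$$
J(g_\tau)\to0\qquad\text{as }\tau\to\infty .
$$

*If $q$ is affine in $u$, one can take $s_0=4$ for every dimension, operator, time horizon and target. Moreover, for every $s\ge s_0$ and $\varepsilon>0$ there is $\mathcal T<\infty$ such that the finite network (1.5) satisfies*

$$
\lim_{N\to\infty}\mathbb P\Big(\sup_{\tau\ge\mathcal T}J(g^N_\tau)\le\varepsilon\Big)=1 .
$$

For least squares, the conclusion is that $u_\tau\to h$ strongly in $L^2(D_T)$. In the linear case, only the compactness of the solution operator is used. This gives a second theorem.

**Theorem 1.2 (Linear inverse problems).** *Let $\Omega\subset\mathbb R^n$ be bounded and open, with $n\ge2$. Let $\mathcal A$ be a compact linear operator from $L^2(\Omega)$ into a Hilbert space, let $h$ be any element of that space, and put $J(g)=\frac12\|\mathcal Ag-h\|^2$. For every $s\ge4$, both conclusions of Theorem 1.1 hold with $J-\inf J$ in place of $J$.*

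Theorem 1.2 includes partially observed parabolic equations and, in dimension at least two, the elliptic problem of [19].

### 1.1 Contributions

To our knowledge, these are the first global convergence results for adjoint training with feature learning. We also know of no earlier proof that the noiseless mean-field flow of a sigmoidal network, started from a fixed Gaussian law, minimizes an infinite-dimensional loss for arbitrary targets.

The convergence assumption of [5, 13] is often false in this setting. Take least squares and a target $h$ outside the parabolic Sobolev space $W^{1,2}_2(D_T)$. Then $u_\tau\to h$ forces $\|g_\tau\|_{L^2}\to\infty$, and hence $\mathbb E|c_\tau|\to\infty$. The law of the neurons therefore has no Wasserstein limit.

The main difficulty is a competition between two time scales. Near a non-optimal state, the useful neurons may have very little mass, and with a bounded activation their output weights grow only linearly. If the adjoint keeps changing, they can stop being useful before they have had any effect. We bound both time scales by powers of the training time and show that the neurons act first.

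The hypotheses are specific in some respects. The conservation law needs the activation (1.4) and normalized inputs. For nonlinear equations with $d\ge2$ we need a loss with subquadratic tails, see Remark 2.2. We obtain no convergence rate. For arbitrary $s>0$ we prove a weaker statement, Proposition 7.1.

### 1.2 Organization

Section 2 states the assumptions and a general theorem, and outlines its proof. Section 3 verifies the hypotheses of that theorem for the PDE loss. Sections 4–6 contain the main estimates, which are combined in Section 7. Appendix A treats well-posedness and the limit $N\to\infty$.

### 1.3 Notation

Unmarked norms and inner products of functions are those of $L^2$. The space $W^{1,2}_r(D_T)$ consists of functions with one time derivative and two space derivatives in $L^r$. We write $\zeta=(\xi,1)$, so that $v\cdot\xi+b=w\cdot\zeta$ and $|\zeta|^2=2$. The law of $\theta_\tau$ is $\mu_\tau$. Constants $C$ may change from line to line. In Sections 5–7 they are independent of the training horizon $\mathcal T$, and $o(\cdot)$ refers to $\mathcal T\to\infty$, uniformly in all other variables.

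## 2 Discussion of the Main Results

### 2.1 Assumptions

**Assumption 2.1 (PDE and loss).**

- **A1.** $D$ is a bounded $C^2$ domain, $u_{\rm in}\in H_0^1(D)$ and $h\in L^2(D_T)$. The operator $\mathcal L$ is uniformly elliptic, of second order and in divergence form. Its coefficients are bounded and Hölder continuous, and so are the first space derivatives of its second- and first-order coefficients.
- **A2.** $q$ is measurable in $(t,x)$ and $C^2$ in $u$, with $q(\cdot,0)\in L^2(D_T)$ and $|q_u|\le c_q$.
- **A3.** $\ell\in C^2(\mathbb R)$ satisfies $\ell(0)=\ell'(0)=0$ and $0\le\ell''\le1$.
- **A4.** Either $q$ is affine in $u$, in which case we put $K=0$, or there are constants $K,C$ and $k\ge2$ with $k>(d+2)/2$ such that
$$|q_{uu}(t,x,u)|\le K\,\ell''(u-h(t,x)),\qquad|\ell'|^k\le C\ell .$$

**Remark 2.2.** Condition A4 holds in each of the following cases.

1. Least squares and any linear equation, in any dimension.
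2. Least squares, $d=1$ and bounded $q_{uu}$. This covers all nonlinearities admitted in [16].
3. Any dimension, bounded $h$, $|q_{uu}|\le C/(1+|u|)$, and the robust loss with $\ell'=\operatorname{arsinh}$. One may also modify $\ell$ to equal $y^2/2$ on any prescribed bounded interval.

### 2.2 A General Class of Losses

We regard the NN as a function on $\mathbb S$ and put $\mathcal J(g)=J(g\circ\xi)$. The map $g\mapsto g\circ\xi$ is bounded from $L^2(\mathbb S)$ onto $L^2(D_T)$, or onto $L^2(\Omega)$. Its adjoint transports a function to the sphere, multiplies it by a Jacobian factor that is bounded above and below, and extends it by zero. Thus $\mathcal J$ and $J$ have the same infimum, denoted $\mathcal J_*$, and their gradients have equivalent norms.

**Assumption 2.3 (Loss).** The functional $\mathcal J:L^2(\mathbb S)\to[0,\infty)$ is differentiable and bounded on bounded sets, and satisfies the following.

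- **J1.** On each sublevel set, $\nabla\mathcal J$ is Lipschitz and has relatively compact range.
- **J2.** There are $\eta_0\in(0,\infty]$ and $C$ such that, with
$$\mathcal C=\{g:\ \mathcal J(g)\le\mathcal J(0),\ \|\nabla\mathcal J(g)\|\le\eta_0\},$$
we have
$$\mathcal J(\tilde g)\ge\mathcal J(g)+\langle\nabla\mathcal J(g),\tilde g-g\rangle\qquad(g\in\mathcal C,\ \tilde g\in L^2),\tag{2.1}$$
$$\|\nabla\mathcal J(g)-\nabla\mathcal J(\tilde g)\|^2\le C\langle\nabla\mathcal J(g)-\nabla\mathcal J(\tilde g),g-\tilde g\rangle\qquad(g,\tilde g\in\mathcal C).\tag{2.2}$$

The loss in Theorem 1.2 is convex with gradient $\mathcal A^*(\mathcal Ag-h)$, so it satisfies Assumption 2.3 with $\eta_0=\infty$. Proposition 3.1 treats the PDE loss.

### 2.3 Well-Posedness of the Training Dynamics

Put

$$
p_\tau=\nabla\mathcal J(g_\tau),\qquad V_\tau(w)=\int_{\mathbb S}p_\tau\,\sigma(w\cdot\zeta)\,d\xi,\qquad\Phi_\tau(\theta)=cV_\tau(w).
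$$

We continue to call $p_\tau$ the adjoint. The dynamics (1.6) become $\dot\theta=-\nabla\Phi_\tau(\theta)$, that is,

$$
\dot c=-V_\tau(w),\qquad\dot w=-c\,\nabla V_\tau(w),\qquad g_\tau=\mathbb E[c_\tau\sigma(w_\tau\cdot\zeta)].\tag{2.3}
$$

Note that $g_0=0$.

**Lemma 2.4.** *Under Assumption 2.3, system (2.3) has a unique global solution with $p$ continuous in $\tau$. The maps $\theta_0\mapsto\theta_\tau$ are diffeomorphisms, and*

$$
\frac d{d\tau}\mathcal J(g_\tau)=-\mathbb E|\dot\theta_\tau|^2.\tag{2.4}
$$

*The finite system is globally well posed and its loss is non-increasing. For each fixed $\tau$, we have $g^N_\tau\to g_\tau$ in $L^2$, in probability.*

### 2.4 Main Convergence Result

**Theorem 2.5.** *Let $n\ge2$ and let Assumption 2.3 hold. There is $s_0\ge4$ such that $\mathcal J(g_\tau)\to\mathcal J_*$ for every $s\ge s_0$. If $\eta_0=\infty$, one can take $s_0=4$.*

*Proof sketch.*

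**Step 1: Entering the convex region (Section 4).** For $s\ge s_0$, the trajectory eventually stays in $\mathcal C$. This is the only step where $s_0$ depends on the problem.

**Step 2: Slow variation of the adjoint (Section 5).** By (2.2), a fast change of the adjoint needs neurons that remain near saddle points of $\Phi_\tau$. The flow preserves the measure $e^{|w|^2}d\theta$, so very few neurons can do this. It follows that, during most of $[0,\mathcal T]$, the adjoint is almost constant on time scales below $\mathcal T^{1/10}$.

**Step 3: Recruitment (Section 6).** Suppose the loss stalls above $\mathcal J_*$. A neuron whose preactivation is about $-\sqrt{2\log\mathcal T}$ barely moves until times of order $\mathcal T$. We show that such neurons then become active at a rate of at least $\mathcal T^{-1-3/(2s^2)-o(1)}$.

**Step 4: Energy count (Section 7).** By Step 2, each recruited neuron stays active for almost $\mathcal T^{1/10}$ units of time. Since $1/10>3/32$, their total dissipation is unbounded for $s\ge4$. This contradicts (2.4).

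## 3 PDE Considerations

We use the following classical facts [11, Theorem IV.9.1 and Lemma II.3.3]. Let $r\ge2$ and let $\mathfrak a$ be measurable with $|\mathfrak a|\le c_q$. For $F\in L^r(D_T)$, the equation $(\partial_t+\mathcal L-\mathfrak a)\varphi=F$ with zero initial and boundary data has a unique solution, and $\|\varphi\|_{W^{1,2}_r}\le C\|F\|_{L^r}$. The same holds for the backward adjoint equation. The space $W^{1,2}_2$ embeds compactly in $L^2$, and $W^{1,2}_r$ embeds in a Hölder space if $r>(d+2)/2$.

Since $q$ is Lipschitz in $u$, the usual contraction argument gives a unique solution $u\in W^{1,2}_2$ of (1.1) for each $g\in L^2$, and $\|u-\tilde u\|\le C\|g-\tilde g\|$. When $K=0$, we read $K\|\widehat u\|_\infty$ as $0$.

**Proposition 3.1.** *Under Assumption 2.1, the loss (1.2) satisfies Assumption 2.3 and has infimum $0$. One can take $\eta_0=\infty$ if $K\|\widehat u\|_\infty\le1/2$ on $\{J\le J(0)\}$, in particular if $q$ is affine.*

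*Proof.* Every $\varphi\in W^{1,2}_2$ with the initial and boundary values in (1.1) solves (1.1) for some $g\in L^2$. Such functions are dense in $L^2$, and $0\le\ell(y)\le y^2/2$. Hence $\inf J=0$, and $J$ is bounded on bounded sets.

By A3 we have $(\ell')^2\le2\ell$, so $\|\widehat u\|_{W^{1,2}_2}\le CJ^{1/2}$. The adjoints on a sublevel set are therefore relatively compact in $L^2$. If $K>0$, then A4 gives $\|\widehat u\|_{W^{1,2}_k}\le CJ^{1/k}$, so they are also relatively compact in $C(\overline{D_T})$.

For two sources $g,\tilde g$, put

$$
\begin{aligned}
B_\ell&=\ell(\tilde u-h)-\ell(u-h)-\ell'(u-h)(\tilde u-u),\\
B_q&=q(\tilde u)-q(u)-q_u(u)(\tilde u-u).
\end{aligned}
$$

Taylor's formula gives $|B_q|\le KB_\ell$ and $0\le B_\ell\le\frac12(\tilde u-u)^2$. We test the equation $(\partial_t+\mathcal L-q_u(u))(\tilde u-u)=\tilde g-g+B_q$ with $\widehat u$ and obtain

$$
J(\tilde g)-J(g)-\langle\widehat u,\tilde g-g\rangle=\int_{D_T}\big(B_\ell+\widehat u\,B_q\big).\tag{3.1}
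$$

The right side is $O(\|\tilde g-g\|^2)$, so $\nabla J(g)=\widehat u$.

Write $E=\ell'(u-h)-\ell'(\tilde u-h)$. The difference $\nabla J(g)-\nabla J(\tilde g)$ solves (1.3) with right side $E+(q_u(u)-q_u(\tilde u))\nabla J(\tilde g)$. Also $|q_u(u)-q_u(\tilde u)|\le K|E|$. On each sublevel set we therefore have

$$
\|\nabla J(g)-\nabla J(\tilde g)\|\le C\|E\|\le C\|g-\tilde g\|.\tag{3.2}
$$

This proves J1.

By compactness in $C(\overline{D_T})$, there is $\eta_0>0$ such that $K\|\widehat u\|_\infty\le1/2$ on $\mathcal C$. There, the right side of (3.1) is at least $\frac12\int B_\ell\ge0$, which gives (2.1). If both sources lie in $\mathcal C$, we add this inequality to the one with $g$ and $\tilde g$ exchanged:

$$
\langle\nabla J(g)-\nabla J(\tilde g),g-\tilde g\rangle\ge\tfrac12\langle E,u-\tilde u\rangle\ge\tfrac12\|E\|^2 .
$$

Together with (3.2), this gives (2.2). ∎

## 4 Decay of the Loss into the Convex Region

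From now on we use only Assumption 2.3.

### 4.1 Basic Estimates

By (2.4) and J1, all $p_\tau$ lie in a compact set $\mathcal K\subset L^2(\mathbb S)$ that does not depend on $s$. The derivatives of $\sigma$ are bounded, so

$$
\|V_\tau\|_{C^3}\le C,\qquad\|V_\tau-V_{\tau'}\|_{C^3}\le C\|p_\tau-p_{\tau'}\|.\tag{4.1}
$$

From (2.3), (2.4) and the Cauchy–Schwarz inequality,

$$
\mathbb E\int_0^\infty|\dot\theta_\tau|^2d\tau\le\mathcal J(0),\qquad|c_\tau|\le|c_0|+C\tau,\qquad\mathbb Ec_\tau^2\le C(1+\tau).\tag{4.2}
$$

Since the NN is linear in its output weights,

$$
\langle p_\tau,g_\tau\rangle=\mathbb E[c_\tau V_\tau(w_\tau)]=-\mathbb E[c_\tau\dot c_\tau].\tag{4.3}
$$

Put $\Lambda_\tau=\mathbb E[(1+|c_\tau|)|\dot\theta_\tau|]$. Then $\|\dot g_\tau\|\le C\Lambda_\tau$. By J1 and (4.2), for $\tau\le\tau'$ and $\mathcal T\ge1$,

$$
\|p_{\tau'}-p_\tau\|\le C\int_\tau^{\tau'}\Lambda,\qquad\int_0^{3\mathcal T}\Lambda^2\le C\mathcal T.\tag{4.4}
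$$

Let $R_\tau=\int_0^\tau(\mathbb E|\dot\theta|^2)^{1/2}$ be the length of the trajectory. If $\dot R\ge\nu/(1+R)$ on $[\tau_1,\tau_2]$, then (2.4) implies

$$
\nu\log\frac{1+R_{\tau_2}}{1+R_{\tau_1}}\le\int_{\tau_1}^{\tau_2}\dot R^2\le\mathcal J(0).\tag{4.5}
$$

Gradient bounds of this form are familiar from Cerami's compactness condition [2].

### 4.2 Entering the Convex Region

**Lemma 4.1.** *For every $\varepsilon>0$ there is $\eta_1>0$, independent of $s$, with the following property. If $\mathcal J(g_\tau)\ge\mathcal J_*+\varepsilon$, then*

$$
\|p_\tau\|\ge\eta_1\qquad\text{or}\qquad\dot R_\tau\ge\frac{\varepsilon}{2(1+R_\tau)} .
$$

*Proof.* Choose $\tilde g$ with $\mathcal J(\tilde g)\le\mathcal J_*+\varepsilon/4$, and a finite $\eta_1\le\eta_0$ with $\eta_1\|\tilde g\|\le\varepsilon/4$. If $\|p_\tau\|<\eta_1$, then (2.1) gives $\langle p_\tau,g_\tau\rangle\ge\varepsilon/2$. By (4.3), this quantity is at most $(1+R_\tau)\dot R_\tau$. ∎

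For $w\ne0$, define the cap integral $H_p(w)=\int_{\{w\cdot\zeta>0\}}p\,d\xi$. It is continuous in $w$ and invariant under positive scaling. If it vanishes identically, then $p=0$ by Lebesgue differentiation. Hence $p\mapsto(\mathbb EH_p(w_0)^2)^{1/2}$ is a continuous norm on $L^2(\mathbb S)$ that does not depend on $s$.

The next proof uses the principle that large initial weights delay feature learning, as in lazy training [4, 7]. We use it only along a path of bounded length.

**Proposition 4.2.** *There is $s_0\ge4$ such that, for every $s\ge s_0$, we have $g_\tau\in\mathcal C$ for all $\tau$ beyond some $\tau_0<\infty$. If $\eta_0=\infty$, one can take $s_0=4$ and $\tau_0=0$.*

*Proof.* The last claim follows from (2.4), so let $\eta_0<\infty$. Let $L_0>0$ be a Lipschitz constant of $\nabla\mathcal J$ on $\{\mathcal J\le\mathcal J(0)\}$. A gradient step of size at most $1/L_0$ stays in this set, and the usual descent estimate gives $\|p_\tau\|^2\le2L_0(\mathcal J(g_\tau)-\mathcal J_*)$. It therefore suffices to reach the level $\mathcal J_*+\varepsilon$, where $\varepsilon=\eta_0^2/(2L_0)$.

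Take $\eta_1$ from Lemma 4.1. By compactness there is $\nu\in(0,\varepsilon/2]$ such that $(\mathbb EH_p(w_0)^2)^{1/2}\ge2\nu$ for all $p\in\mathcal K$ with $\|p\|\ge\eta_1$. Fix $\bar R$ with $\nu\log(1+\bar R)>\mathcal J(0)$.

Suppose $R_\tau\le\bar R$. For each $\xi\in\mathbb S$,

$$
\mathbb P\big(|w_0\cdot\zeta|\le2\sqrt s\big)\le Cs^{-1/2},\qquad\mathbb P\big(|(w_\tau-w_0)\cdot\zeta|\ge\sqrt s\big)\le2\bar R^2/s .
$$

Outside these two events, $\sigma(w_\tau\cdot\zeta)$ differs from $1_{\{w_0\cdot\zeta>0\}}$ by at most $\sigma(-\sqrt s)$. Consequently

$$
\mathbb E|V_\tau(w_\tau)-H_{p_\tau}(w_0)|^2\le C\big(s^{-1/2}+\bar R^2/s+\sigma(-\sqrt s)^2\big).
$$

Choose $s_0\ge4$ so that the right side is at most $\nu^2$ for $s\ge s_0$. Then $\|p_\tau\|\ge\eta_1$ implies $\dot R_\tau\ge(\mathbb EV_\tau(w_\tau)^2)^{1/2}\ge\nu$.

If the level $\mathcal J_*+\varepsilon$ were never reached, Lemma 4.1 would now give $\dot R\ge\nu/(1+R)$ as long as $R\le\bar R$. Then $R$ would reach $\bar R$ in finite time, contradicting (4.5). ∎

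## 5 A Conservation Law and Slow Variation of the Adjoint

### 5.1 The Invariant Volume

**Lemma 5.1.** *The density $\varrho_\tau$ of $\mu_\tau$ satisfies, along every neuron trajectory,*

$$
\varrho_\tau(\theta_\tau)=\varrho_0(\theta_0)\,e^{|w_\tau|^2-|w_0|^2}.\tag{5.1}
$$

*In particular, $\varrho_\tau(\theta)\le Ce^{|w|^2}$ uniformly in $\tau$.*

*Proof.* We have $\sigma''(y)=-y\sigma'(y)$ and $|\zeta|^2=2$. Therefore

$$
\Delta V_\tau(w)=2\int_{\mathbb S}p_\tau\,\sigma''(w\cdot\zeta)\,d\xi=-2w\cdot\nabla V_\tau(w).
$$

By Liouville's formula for the Jacobian of a flow,

$$
\frac d{d\tau}\log\varrho_\tau(\theta_\tau)=\Delta_\theta\Phi_\tau(\theta_\tau)=c\,\Delta V_\tau(w)=2w\cdot\dot w .
$$

Integration gives (5.1). ∎

The density bound is weak for large $|w|$. Such neurons are, however, insensitive to changes of $w$.

**Lemma 5.2.** $\|\sigma'(w\cdot\zeta)\|_{L^2(\mathbb S)}\le C(1+|w|)^{-1/2}$.

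*Proof.* If $|b|\ge2|v|$, then $|w\cdot\zeta|\ge|w|/3$ on $\mathbb S$ and the claim is clear. Otherwise $|v|\ge|w|/3$. Since $n\ge2$, the image of surface measure under $\xi\mapsto v\cdot\xi/|v|$ has a bounded density. Hence $\int\sigma'(w\cdot\zeta)^2d\xi\le C\min\{1,1/|v|\}$. ∎

### 5.2 Few Neurons Remain near Saddle Points

Fix a large $\mathcal T$ and set

$$
\delta=\mathcal T^{-3/10},\qquad\Gamma=\mathcal T^{4/5},\qquad W=\mathcal T^{1/5},\qquad r_0=\iota\,\mathcal T^{-1/5},\qquad\gamma=\frac\Gamma{n+3}.
$$

The constant $\iota>0$ is chosen below. For $0\le\tau\le2\mathcal T$, put

$$
\lambda_\tau=\int_\tau^{\tau+\delta}\Lambda,\qquad P_\tau=\int_\tau^{\tau+\delta}|\dot\theta| .
$$

The number $\lambda_\tau$ is deterministic, while the path length $P_\tau$ depends on the neuron. We call $\tau$ *calm* if $\lambda_\tau\le r_0$.

Let $\tau$ be calm, and let $\theta^*$ be the position at time $\tau$ of a neuron with $|c_0|\le\mathcal T$. Its output weight is at most $C\mathcal T$ in modulus. By (4.1) and (4.4), for $\tau'\in[\tau,\tau+\delta]$ and $|\theta-\theta^*|\le2r_0$,

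$$
\|\nabla^2\Phi_{\tau'}(\theta)-\nabla^2\Phi_\tau(\theta^*)\|\le C\mathcal Tr_0=C\iota\Gamma\le\gamma/2 .\tag{5.2}
$$

The last inequality fixes $\iota$.

We call a neuron *unstable at time $\tau$* if $|c_0|\le\mathcal T$, $|w_\tau|\le W$, $P_\tau\le r_0$, and $\nabla^2\Phi_\tau(\theta_\tau)$ has an eigenvalue below $-\Gamma$.

**Lemma 5.3.** *For large $\mathcal T$ and calm $\tau$, a neuron is unstable at time $\tau$ with probability at most $\exp(-\mathcal T^{2/5})$.*

The proof adapts the two-trajectory argument of Jin et al. [10]. Lemma 5.1 takes the place of their injected noise.

*Proof.* Let $\mathcal R$ be the set of positions at time $\tau$ of unstable neurons. It is covered by at most $\mathcal T^C$ cubes of diameter $r_0$. In one such cube, choose $\theta^*\in\mathcal R$. Put $H=-\nabla^2\Phi_\tau(\theta^*)$, and let $e$ be an eigenvector of $H$ with eigenvalue above $\Gamma$.

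There are only $n+2$ other eigenvalues, so some interval $(\alpha,\alpha+\gamma)\subset(0,\Gamma)$ contains none. Write $x=x_++x_-$ for the decomposition into the spectral subspaces above and below this interval.

Take two points of $\mathcal R$ in the cube whose difference is parallel to $e$. Their trajectories stay within distance $2r_0$ of $\theta^*$ during $[\tau,\tau+\delta]$. By (5.2), their difference solves $\dot x=(H+E)x$ with a time-dependent matrix satisfying $\|E\|\le\gamma/2$. Thus $Q=|x_+|^2-|x_-|^2$ obeys

$$
\tfrac12\dot Q\ge(\alpha+\gamma)|x_+|^2-\alpha|x_-|^2-\tfrac\gamma2|x|^2=(\alpha+\tfrac\gamma2)Q .
$$

Initially $Q=|x|^2$, so $16r_0^2\ge|x(\tau+\delta)|^2\ge e^{\gamma\delta}|x(\tau)|^2$.

Within the cube, every line parallel to $e$ therefore meets $\mathcal R$ in a set of length at most $4r_0e^{-\gamma\delta/2}$. Fubini's theorem and Lemma 5.1 give

$$
\mu_\tau(\mathcal R)\le C\mathcal T^C\exp\Big(\mathcal T^{2/5}-\frac{\mathcal T^{1/2}}{2n+6}\Big),
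$$

which implies the claim. ∎

### 5.3 A Regularity Bound for the Adjoint

From here through Section 7.1, fix $s\ge s_0$ and take $\tau_0$ from Proposition 4.2. Estimate (4.4) bounds the variation of the adjoint on $[0,2\mathcal T]$ by $C\mathcal T$. After a slight averaging in time, we gain a power of $\mathcal T$.

**Proposition 5.4.** *Let $\bar p_\tau=\delta^{-1}\int_\tau^{\tau+\delta}p$. For large $\mathcal T$,*

$$
\int_{\tau_0}^{2\mathcal T}\|\partial_\tau\bar p_\tau\|\,d\tau\le C\mathcal T^{9/10}.
$$

*Proof.* Put $\Delta_\tau=\|p_{\tau+\delta}-p_\tau\|=\delta\|\partial_\tau\bar p_\tau\|$. All unmarked integrals in this proof are over $\tau\in[\tau_0,2\mathcal T]$. By (4.2) and (4.4),

$$
\int\lambda_\tau^2\le C\delta^2\mathcal T,\quad\int\lambda_\tau\le C\delta\mathcal T,\quad\int\mathbb EP_\tau^2\le C\delta^2,\quad\int\mathbb EP_\tau\le C\delta\mathcal T^{1/2}.\tag{5.3}
$$

If $\tau$ is not calm, then $\Delta_\tau\le C\lambda_\tau\le C\lambda_\tau^2/r_0$. These times contribute at most $C\delta^2\mathcal T/r_0\le C\delta\mathcal T^{9/10}$ to $\int\Delta_\tau$.

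Now let $\tau$ be calm and put $\Psi=\Phi_{\tau+\delta}-\Phi_\tau$. Inequality (2.2) reads

$$
\Delta_\tau^2\le C\,\mathbb EX,\qquad X=\Psi(\theta_{\tau+\delta})-\Psi(\theta_\tau).\tag{5.4}
$$

Differentiating $\Psi$ along the trajectory and using Lemma 5.2 gives

$$
|X|\le C\Delta_\tau\int_\tau^{\tau+\delta}\Big(|\dot c|+\frac{|c||\dot w|}{(1+|w|)^{1/2}}\Big).\tag{5.5}
$$

We assign each neuron to the first of the following four classes that contains it.

*(i) Neurons that are unstable or have $|c_0|>\mathcal T$.* The definition of $X$ gives $|X|\le C\Delta_\tau(|c_0|+\mathcal T)$. By Lemma 5.3 and the Gaussian tail of $c_0$, this class contributes at most $C\Delta_\tau/\mathcal T$ to $\mathbb EX$.

*(ii) Neurons with $P_\tau>r_0$.* By (5.5), $|X|\le C\Delta_\tau\mathcal TP_\tau\le C\Delta_\tau\mathcal TP_\tau^2/r_0$.

*(iii) Neurons with $|w_\tau|>W$.* These satisfy $|w|\ge W-r_0$ throughout the window. By (5.5), they contribute at most $C\Delta_\tau(\mathbb EP_\tau+W^{-1/2}\lambda_\tau)$.

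*(iv) All remaining neurons.* These have $\nabla^2\Phi_\tau(\theta_\tau)\ge-\Gamma$. By (5.2), the Hessians of $\Phi_\tau$ and $\Phi_{\tau+\delta}$ are at least $-2\Gamma$ on the segment from $\theta_\tau$ to $\theta_{\tau+\delta}$. We expand $\Phi_\tau$ at $\theta_\tau$ and $\Phi_{\tau+\delta}$ at $\theta_{\tau+\delta}$. Since the gradients there are $-\dot\theta_\tau$ and $-\dot\theta_{\tau+\delta}$, we obtain

$$
X\le(|\dot\theta_\tau|+|\dot\theta_{\tau+\delta}|)P_\tau+2\Gamma P_\tau^2 .
$$

Inserting the four bounds into (5.4) gives $\Delta_\tau^2\le C(\Delta_\tau A_\tau+B_\tau)$, where

$$
\begin{aligned}
A_\tau&=\mathcal T^{-1}+\mathcal Tr_0^{-1}\mathbb EP_\tau^2+\mathbb EP_\tau+W^{-1/2}\lambda_\tau,\\
B_\tau&=\mathbb E\big[(|\dot\theta_\tau|+|\dot\theta_{\tau+\delta}|)P_\tau+\Gamma P_\tau^2\big].
\end{aligned}
$$

Hence $\Delta_\tau\le C(A_\tau+B_\tau^{1/2})$. By (5.3), $\int A_\tau\le C\delta\mathcal T^{9/10}$. By (4.2) and (5.3), $\int B_\tau\le C(\delta+\Gamma\delta^2)\le C\Gamma\delta^2$, so

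$$
\int B_\tau^{1/2}\le C\delta(\mathcal T\Gamma)^{1/2}=C\delta\mathcal T^{9/10}.
$$

Division by $\delta$ completes the proof. ∎

## 6 Recruitment of Saturated Neurons

Throughout this section we suppose, for a contradiction, that

$$
\lim_{\tau\to\infty}\mathcal J(g_\tau)>\mathcal J_*.\tag{6.1}
$$

For large $\mathcal T$, put $L=\sqrt{\log\mathcal T}$ and $M=L^{2/3}$.

### 6.1 A Point Where the Adjoint Has a Persistent Sign

A saturated neuron senses the adjoint near a single point of the sphere. We measure the error of this localization by

$$
\operatorname{osc}p(\xi_0)=\sup_{0<r\le\sqrt{5/L}}\ r^{-n}\int_{\mathbb S}|p(\xi)-p(\xi_0)|\,e^{-|\xi-\xi_0|/r}\,d\xi .
$$

This operator is sublinear in $p$. It is dominated by a constant times the sum of $|p|$ and the Hardy–Littlewood maximal function of $p$. It is therefore bounded on $L^2$, uniformly in $L$, by the maximal theorem [22]. For continuous $p$ it tends to zero uniformly as $L\to\infty$. Approximating the compact set $\mathcal K$ by finitely many continuous functions, we get

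$$
\vartheta:=L^{-1}+\sup_{p\in\mathcal K}\|\operatorname{osc}p\|\to0 .
$$

Fix a jointly measurable version of $p_\tau(\xi)$ and put

$$
m_\tau(\xi)=1+|p_\tau(\xi)|+\vartheta^{-1}\operatorname{osc}p_\tau(\xi).
$$

Then $\|m_\tau\|\le C$.

**Lemma 6.1.** *There is $\epsilon>0$ such that, for every large $\mathcal T$, one can find a point $\xi_0\in\mathbb S$, a sign, and a set $G\subset[0,\mathcal T]$ with $|G|\ge\epsilon^2\mathcal T$ for which the following holds. With $f_\tau=\pm p_\tau(\xi_0)$ and $m_\tau=m_\tau(\xi_0)$, we have $\int_0^{\mathcal T}m\le C\mathcal T$. For every $\tau_*\in G$, the value $m_{\tau_*}$ is finite and*

$$
f_{\tau_*}\ge2\epsilon m_{\tau_*},\qquad\int_\tau^{\tau_*}f\ge2\epsilon\int_\tau^{\tau_*}m\quad\text{for all }\tau\in[0,\tau_*].\tag{6.2}
$$

The construction of $G$ is the rising sun argument, known in dynamics as Pliss's lemma [14, 15].

*Proof.* By (6.1), there is a bounded $\tilde g$ with $\mathcal J(\tilde g)<\lim\mathcal J(g_\tau)$. For $\tau\ge\tau_0$, relations (2.1) and (4.3) give

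$$
-\langle p_\tau,\tilde g\rangle\ge\mathcal J(g_\tau)-\mathcal J(\tilde g)+\frac12\frac d{d\tau}\mathbb Ec_\tau^2 .
$$

Integrating, we find $\|\int_0^{\mathcal T}p_\tau\,d\tau\|_{L^1(\mathbb S)}\ge\mathcal T/C$ for large $\mathcal T$. On the other hand, $\int_{\mathbb S}\int_0^{\mathcal T}m^2\le C\mathcal T$. Thus, for a fixed $\epsilon>0$, there are a point $\xi_0$ and a sign such that $\int_0^{\mathcal T}m^2$ is finite and

$$
\int_0^{\mathcal T}f\ge3\epsilon\int_0^{\mathcal T}m^2 .
$$

Since $|f|\le m$, the Cauchy–Schwarz inequality gives $\int_0^{\mathcal T}m\le\mathcal T/(3\epsilon)$.

Put $F(\tau)=\int_0^\tau(f-2\epsilon m)$. Let $G$ be the set of times in $[0,\mathcal T]$ at which $F$ equals its running maximum. The second inequality in (6.2) holds by definition. The running maximum is absolutely continuous with derivative $F'1_G$ almost everywhere. After removing a null set from $G$, the first inequality holds too. Finally, using $m\ge1$,

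$$
\int_Gm\ge\int_GF'\ge F(\mathcal T)\ge\epsilon\int_0^{\mathcal T}m^2 .
$$

Another application of Cauchy–Schwarz gives $|G|\ge\epsilon^2\int_0^{\mathcal T}m^2\ge\epsilon^2\mathcal T$. ∎

Replacing $(c,p)$ by $(-c,-p)$ preserves the two neuron equations in (2.3), the law $\mu_0$, and all estimates used below. We may therefore assume $f_\tau=-p_\tau(\xi_0)$.

### 6.2 Motion of a Saturated Neuron

Write $v=\rho\omega$ with $\rho>0$ and $\omega\in\mathbb S$, and put $y=\rho+b$ and $a=(\rho-b)/2$. Then

$$
\rho=a+\frac y2,\qquad|w|^2=2a^2+\frac{y^2}2,\qquad w\cdot\zeta=y-\frac\rho2|\xi-\omega|^2.\tag{6.3}
$$

So $y$ is the largest preactivation on the sphere, and it is attained at $\omega$. We define a tube $\mathcal U$ and a box $\mathcal B$ near its upper end:

$$
\begin{aligned}
\mathcal U&=\big\{|c-M|\le\sqrt L,\ \ |a-L|\le\sqrt L,\ \ -\tfrac32L\le y\le-1,\ \ |\omega-\xi_0|\le1/L\big\},\\
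\mathcal B&=\big\{|c-M|\le1,\ \ |a-L|\le1,\ \ -3\le y\le-2,\ \ |\omega-\xi_0|\le1/(2L)\big\}.
\end{aligned}
$$

In $\mathcal U$ we have $L/5\le\rho\le2L$. Since $dw=\rho^n\,da\,dy\,d\omega$, the Lebesgue measure of $\mathcal B$ is at least $1/C$.

For $y\le-1$ and $L/5\le\rho\le2L$, put

$$
\kappa(y,\rho)=\int_{\mathbb S}\sigma'(w\cdot\zeta)\,d\xi,\qquad d\pi=\kappa^{-1}\sigma'(w\cdot\zeta)\,d\xi,\qquad r=(\rho|y|)^{-1/2}.
$$

By (6.3),

$$
\sigma'(w\cdot\zeta)=\sigma'(y)\exp\Big(-\frac{|\xi-\omega|^2}{2r^2}-\frac{|\xi-\omega|^4}{8y^2r^4}\Big).
$$

Hence $\kappa$ is comparable to $r^n\sigma'(y)$, and the probability measure $\pi$ has density at most $Cr^{-n}e^{-|\xi-\omega|^2/(2r^2)}$. In $\mathcal U$ we have $r\le\sqrt{5/L}$ and $|\omega-\xi_0|\le2r$. Therefore, for $0\le j\le4$,

$$
\int|\xi-\omega|^jd\pi\le Cr^j,\qquad\int|p_\tau+f_\tau|\,|\xi-\omega|^jd\pi\le Cr^j\vartheta\,m_\tau.\tag{6.4}
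$$

Differentiation under the integral gives

$$
\partial_y\log\kappa\ge|y|\ge1,\qquad|\partial_\rho\log\kappa|\le C(|y|r^2+\rho r^4)\le C/L .
$$

It follows that $\bar\kappa(y):=\kappa(y,L+y/2)$ is increasing on $[-\frac32L,-1]$. It also follows that $c\kappa=(1+o(1))M\bar\kappa(y)$ in $\mathcal U$.

By (2.3), $(\dot v,\dot b)=-c\kappa\int p_\tau\,(\xi,1)\,d\pi$. We insert $\omega\cdot\xi=1-\frac12|\xi-\omega|^2$ and apply (6.4). In $\mathcal U$, for almost every $\tau$, this yields

$$
\begin{aligned}
\dot y&=2M\bar\kappa(y)\big(f_\tau+o(1)m_\tau\big),&|\dot a|&\le CL^{-1}M\bar\kappa(y)\,m_\tau,\\
|\dot\omega|&\le C\vartheta L^{-3/2}|y|^{-1/2}M\bar\kappa(y)\,m_\tau,\qquad&|\dot c|&\le C\bar\kappa(y)\,m_\tau .
\end{aligned}\tag{6.5}
$$

For $\dot\omega$ we used that the component of $\xi$ orthogonal to $\omega$ has $\pi$-mean zero, so only $p_\tau+f_\tau$ contributes. For $\dot c$ we used that $\sigma\le\sigma'$ on $(-\infty,-1]$.

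**Proposition 6.2.** *Uniformly for $\tau_*\in G$,*

$$
\mu_{\tau_*}(\mathcal B)\ge\mathcal T^{-1-\frac3{2s^2}-o(1)} .
$$

*Proof.* Take any point of $\mathcal B$ at time $\tau_*$ and follow its trajectory backward. Let $[\tau_1,\tau_*]$ be the largest subinterval of $[0,\tau_*]$ ending at $\tau_*$ on which it stays in $\mathcal U$. We show that $\tau_1=0$ and locate $\theta_0$.

*Step 1: The coordinate $y$.* Define

$$
Y(y)=\int_y^{-1}\frac{dy'}{2M\bar\kappa(y')},\qquad I(\tau)=\int_\tau^{\tau_*}m .
$$

By (6.5), $\frac d{d\tau}Y(y_\tau)=-f_\tau+o(1)m_\tau$. With (6.2), we obtain on $[\tau_1,\tau_*]$

$$
Y(y_{\tau_*})+\epsilon I(\tau)\le Y(y_\tau)\le Y(y_{\tau_*})+2I(\tau).\tag{6.6}
$$

Since $Y$ is decreasing, the lower bound gives $y_\tau\le-2$. The upper bound is at most $C\mathcal T$, because $Y(-3)\le CL^{n/2}$ and $I\le C\mathcal T$. Also $Y(y)\ge e^{(|y|-1)^2/2}/(CM)$ for $y\le-2$. Hence

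$$
y_\tau^2\le(2+o(1))L^2,\tag{6.7}
$$

and in particular $y_\tau>-\frac32L$.

*Step 2: The other coordinates.* By (6.6), the equation $Y(\tilde y_\tau)=\epsilon I(\tau)$ defines a point $\tilde y_\tau\in[y_\tau,-1]$. It satisfies $\frac d{d\tau}\tilde y_\tau=2\epsilon M\bar\kappa(\tilde y_\tau)m_\tau$. For every non-negative non-decreasing function $\chi$, we therefore have

$$
\int_{\tau_1}^{\tau_*}\chi(y_\tau)M\bar\kappa(y_\tau)m_\tau\,d\tau\le\int_{\tau_1}^{\tau_*}\chi(\tilde y_\tau)M\bar\kappa(\tilde y_\tau)m_\tau\,d\tau\le\frac1{2\epsilon}\int_{-3L/2}^{-1}\chi(y)\,dy .
$$

We apply this to (6.5) with $\chi=1$ and $\chi=|y|^{-1/2}$. The total variations of $a$, $c$ and $\omega$ on $[\tau_1,\tau_*]$ are at most

$$
C,\qquad CL/M=CL^{1/3},\qquad C\vartheta/L,
$$

respectively. For large $\mathcal T$, the trajectory thus stays in the interior of $\mathcal U$, so $\tau_1=0$.

*Step 3: The density.* By (6.3), (6.7) and Step 2,

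$$
c_0^2=o(L^2),\qquad|w_0|^2\le(3+o(1))L^2,\qquad|w_0|^2-|w_{\tau_*}|^2\le(1+o(1))L^2 .
$$

Recall that $L^2=\log\mathcal T$. Formula (5.1) now gives $\varrho_{\tau_*}\ge\mathcal T^{-1-3/(2s^2)-o(1)}$ on $\mathcal B$. Since $|\mathcal B|\ge1/C$, the claim follows. ∎

### 6.3 Recruited Neurons Stay Active

Put $\eta=L^{-n}$ and $\mathcal T_1=\mathcal T^{19/200}$. The exponent is chosen so that $3/32<19/200<1/10$.

**Proposition 6.3.** *For large $\mathcal T$ there is $G'\subset G$ with $|G'|\ge\epsilon^2\mathcal T/2$ and the following property. If $\tau\in G'$ and $\theta_\tau\in\mathcal B$, then $\dot c\ge\eta$ throughout $[\tau,\tau+\mathcal T_1]$.*

*Proof.* On $\mathcal B$, both $\kappa$ and $\int\sigma(w\cdot\zeta)\,d\xi$ are comparable to $L^{-n/2}$. For $\tau\in G$ and $\theta\in\mathcal B$, estimates (6.2) and (6.4) therefore give

$$
-V_\tau(w)\ge f_\tau\int_{\mathbb S}\sigma(w\cdot\zeta)\,d\xi-C\kappa\vartheta m_\tau\ge L^{-n/2}/C\ge2\eta.\tag{6.8}
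$$

Define

$$
Z_\tau=\int_\tau^{\tau+2\mathcal T_1}\big(\|\partial_{\tau'}\bar p_{\tau'}\|+\delta\Lambda_{\tau'}^2\big)\,d\tau'.
$$

By Proposition 5.4 and (4.4), $\int_{\tau_0}^{\mathcal T}Z_\tau\,d\tau\le C\mathcal T_1\mathcal T^{9/10}=C\mathcal T^{199/200}$. Let

$$
G'=\{\tau\in G:\ \tau\ge\tau_0,\ Z_\tau\le\eta^3\}.
$$

Markov's inequality shows that $|G\setminus G'|=o(\mathcal T)$.

Fix $\tau\in G'$. By (4.4), $\|p_{\tau'}-\bar p_{\tau'}\|^2\le C\delta\int_{\tau'}^{\tau'+\delta}\Lambda^2$. Hence

$$
\sup_{[\tau,\tau+\mathcal T_1]}\|p-\bar p\|^2\le CZ_\tau,\qquad\int_\tau^{\tau+\mathcal T_1}\|p-\bar p\|^2\le C\delta Z_\tau.\tag{6.9}
$$

Let $\bar V$ be defined like $V$, with $\bar p$ in place of $p$. Consider a neuron with $\theta_\tau\in\mathcal B$. On $[\tau,\tau+\mathcal T_1]$ it has $|c|\le C\mathcal T_1$. As long as $c>0$,

$$
\frac d{d\tau'}\bar V_{\tau'}(w_{\tau'})=\partial_{\tau'}\bar V-c\,\nabla\bar V\cdot\nabla V\le C\|\partial_{\tau'}\bar p\|+\frac c4|\nabla V-\nabla\bar V|^2 .
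$$

We integrate this and use (6.8), (6.9) and $\mathcal T_1\delta\le1$:

$$
V_{\tau'}(w_{\tau'})\le-2\eta+C\big(Z_\tau+Z_\tau^{1/2}\big)\le-\eta .
$$

Thus $\dot c\ge\eta$. In particular $c$ stays positive, and the estimate holds on the whole interval. ∎

## 7 Convergence of the Loss

### 7.1 Proofs of the Main Theorems

*Proof of Theorem 2.5.* Take $s_0$ from Proposition 4.2, let $s\ge s_0$, and suppose that (6.1) holds. For a given neuron, put

$$
A=\{\tau\in G':\theta_\tau\in\mathcal B\},\qquad I_j=[j\mathcal T_1/2,(j+1)\mathcal T_1/2].
$$

Suppose $A\cap I_j$ is not empty. By Proposition 6.3, we have $\dot c\ge\eta$ between any two of its points and on all of $I_{j+1}$. The coordinate $c$ ranges over an interval of length $2$ in $\mathcal B$, so $|A\cap I_j|\le2/\eta$. Consequently

$$
\int_{I_{j+1}}\dot c^2\ge\tfrac12\eta^2\mathcal T_1\ge\tfrac14\eta^3\mathcal T_1\,|A\cap I_j| .
$$

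We sum over $j$ and take expectations. By (4.2) and Proposition 6.2,

$$
\mathcal J(0)\ge\tfrac14\eta^3\mathcal T_1\int_{G'}\mu_\tau(\mathcal B)\,d\tau\ge\mathcal T^{\frac{19}{200}-\frac3{2s^2}-o(1)} .
$$

For $s\ge4$ we have $\frac{19}{200}-\frac3{2s^2}\ge\frac1{800}$. Letting $\mathcal T\to\infty$ gives a contradiction. ∎

*Proof of Theorems 1.1 and 1.2.* The infinite-width statements follow from Theorem 2.5, Proposition 3.1 and the observation after Assumption 2.3. Given $\varepsilon>0$, choose $\mathcal T$ with $\mathcal J(g_{\mathcal T})<\mathcal J_*+\varepsilon$. By Lemma 2.4, the same inequality holds for $g^N_{\mathcal T}$ with probability tending to one. The finite-width loss is non-increasing, so the inequality persists for all later times. ∎

### 7.2 Initializations of Arbitrary Variance

The conservation law also gives information when $s$ is small. Training can then fail only if, along a sequence of times, all the mass of the neurons escapes to infinity.

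**Proposition 7.1.** *Let Assumption 2.3 hold and let $s>0$ be arbitrary. If $\liminf_{\tau\to\infty}\mu_\tau(B)>0$ for some ball $B\subset\mathbb R^{n+3}$, then $\mathcal J(g_\tau)\to\mathcal J_*$.*

*Proof.* Suppose $\mathcal J(g_\tau)\ge\mathcal J_*+\varepsilon$ for all $\tau$, and take $\eta_1$ from Lemma 4.1. For $p\ne0$, the function $V^p(w)=\int p\,\sigma(w\cdot\zeta)\,d\xi$ is real analytic. It is not identically zero, since $V^p(\lambda w)\to H_p(w)$ as $\lambda\to\infty$.

Hence the Lebesgue measure of $\{\theta\in\bar B:|V^p(w)|\le\alpha\}$ decreases to zero as $\alpha\downarrow0$. This measure is upper semicontinuous in $p$. By Dini's theorem, the convergence is uniform on the compact set $\mathcal K\cap\{\|p\|\ge\eta_1\}$.

By Lemma 5.1, the densities $\varrho_\tau$ are uniformly bounded on $B$. Therefore, for some $\alpha>0$ and all large $\tau$ with $\|p_\tau\|\ge\eta_1$, a fixed positive fraction of the neurons has $|\dot c|>\alpha$. Together with Lemma 4.1, this gives $\dot R\ge\nu/(1+R)$ for some $\nu>0$ and all large $\tau$. Then $R_\tau\to\infty$, contradicting (4.5). ∎

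## Appendix A Well-Posedness of the Training Dynamics

*Proof of Lemma 2.4.* Write $\phi(\theta)=c\,\sigma(w\cdot\zeta)\in L^2(\mathbb S)$. We treat the initial law $\mu_0$ and the empirical law of $N$ neurons together. In both cases $c_0$ has all exponential moments.

Fix a horizon $\mathcal T$. Let $\bar P$ exceed the norm of $\nabla\mathcal J$ on a sublevel set containing the initial network. Given $p\in C([0,\mathcal T];L^2)$ with $\|p_\tau\|\le\bar P$, the two neuron equations in (2.3) satisfy $|\dot c|\le C$ and $|\dot w|\le C|c|$. They therefore define a flow of diffeomorphisms $\theta_0\mapsto\theta^p_\tau$. The Lipschitz constant of the vector field along this flow is at most $C(1+|c_0|)$. Grönwall's inequality gives

$$
\|\phi(\theta^p_\tau)-\phi(\theta^{\tilde p}_\tau)\|\le Ce^{C|c_0|}\int_0^\tau\|p-\tilde p\|,\tag{A.1}
$$

where $C$ depends on $\mathcal T$ and $\bar P$.

Let $\Pi$ be the radial projection onto the ball of radius $\bar P$ in $L^2$. The functions $\mathbb E\phi(\theta^p_\tau)$ lie in a fixed bounded set, on which $\nabla\mathcal J$ is Lipschitz. By (A.1), Picard iteration yields a unique solution of

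$$
p_\tau=\Pi\,\nabla\mathcal J\big(\mathbb E\phi(\theta^p_\tau)\big).
$$

We have $\nabla\mathcal J(g_\tau)=\alpha_\tau p_\tau$ with $\alpha_\tau\ge1$. The chain rule and dominated convergence then give $\frac d{d\tau}\mathcal J(g_\tau)=-\alpha_\tau\mathbb E|\dot\theta_\tau|^2\le0$. So the solution stays in the sublevel set and the projection is never active. Conversely, every solution of (2.3) satisfies (2.4) and is a fixed point of this map. This proves existence, uniqueness and the decay of the loss.

For the limit $N\to\infty$, choose $\bar P$ for the sublevel set $\{\mathcal J\le\mathcal J(0)+1\}$. Let $p$ be the infinite-width adjoint, and let $\theta^{i,p}_\tau$ be the neuron driven by $p$ from $\theta^i_0$. These neurons are independent, so

$$
e_N(\tau)=\Big\|\frac1N\sum_{i=1}^N\phi(\theta^{i,p}_\tau)-g_\tau\Big\|
$$

satisfies $\mathbb Ee_N(\tau)^2\le C/N$ on $[0,\mathcal T]$. With probability tending to one, $\mathcal J(g^N_0)\le\mathcal J(0)+1$ and the empirical mean of $e^{C|c_0^i|}$ is at most twice its expectation. On that event, (A.1) and J1 give

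$$
\|g^N_\tau-g_\tau\|\le e_N(\tau)+C\int_0^\tau\|g^N-g\| .
$$

Grönwall's inequality bounds the left side by $e_N(\tau)+C\int_0^\tau e_N$, which tends to zero in probability. ∎
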